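# Decentralized Learning with the Best Compression Operator: A Cube-Root Law for Choco-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Choco-SGD is known to converge at rate $\mathcal O\big(1/\sqrt{nT}+1/(\rho^2\delta T)^{2/3}\big)$ on smooth non-convex problems, where $\rho$ is the spectral gap and $\delta$ the compression quality. Exact communication has $\rho$ in place of $\rho^2\delta$. We show that a deliberately scaled-down compressor gives $\rho^{1/3}$, up to a higher-order term, with no change to the algorithm. Compression can therefore make Choco-SGD polynomially faster *in iterations* than exact communication. An entropy argument shows that no homogeneous compression operator improves the exponent $1/3$ for the local models. We also give upper and lower bounds that match in all parameters for damped random and round-robin sparsification.

## 1 Introduction

Communication compression is usually viewed as a trade: messages get shorter and iterations more numerous. Koloskova, Lin, Stich and Jaggi (2020), henceforth KLSJ, quantified this trade for Choco-SGD on non-convex functions. Their Theorem 4.1 depends on the network through $\rho^2\delta$. In their Appendix A.3 they leave open whether the loss against exact averaging comes from the proof or from compression.

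We ask what the best dependence on the network is when the operator may be chosen too. Our starting point is a detail of their experiments: unbiased compressors are scaled down to make them contractive. Scaling them down much further worsens $\delta$, and with it the known bounds. However, it permits much larger consensus stepsizes, which suppress the effect of heterogeneous data. The price is that gradient noise is removed more slowly. These two effects balance at a cube root.

**Contributions.**

- We bound the complexity of Choco-SGD with damped unbiased compression on every network. Sending a fraction $\delta$ of the coordinates in turn gives linear speedup after $\mathcal O(n^3\rho^{-4/3}\delta^{-8/3})$ iterations. The bound of KLSJ at this bandwidth is $\mathcal O(n^3\rho^{-8}\delta^{-4})$.
- We prove a matching lower bound, for all stepsizes and damping factors, on every poorly connected vertex-transitive network. This includes large rings and tori.
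- We prove that the cube root cannot be improved by any homogeneous operator, including top-$k$ and sign compression at any scaling.

## 2 Related Work

**Compressed gossip.** Choco-SGD is due to Koloskova, Stich and Jaggi (2019). The closest improvement is by Zhang, You and Xie (2021), who sharpen the rate of its averaging scheme from $\rho^2\delta$ to $\rho\delta$. Removing the square is their result. These analyses take the consensus stepsize to be at most of order $\delta$, whereas ours can be of order $1/\delta$.

**Other algorithms.** MoTEF (Islamov, Gao and Stich, 2024) and CED-EF (Alghunaim and Yuan, 2026) add variables that correct for heterogeneity. Accelerating gossip by momentum goes back to Muthukrishnan, Ghosh and Schultz (1998). Toghani and Uribe (2021) and Yang et al. (2026) add it explicitly to compressed gossip. Damped memory updates appear in DIANA (Mishchenko et al., 2019), where they control variance. Methods with extra state or inner loops are outside our lower bounds and can be faster. For example, Huang, Pu and Nedić (2024) obtain linear speedup after $\mathcal O(n^{5/3}/\rho)$ iterations without compression.

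**Lower bounds.** Koloskova, Loizou, Boreiri, Jaggi and Stich (2020) use the fixed-point bias of uncompressed decentralized SGD to prove a lower bound, and we use this idea too. Entropy balances are classical in feedback control (Touchette and Lloyd, 2000; Nair and Evans, 2004). Our coupling is the standard one of Doeblin and Harris. We know of no earlier lower bound that determines how the best operator for Choco-SGD depends on the network.

## 3 Choco-SGD

**Distributed Setup.** We minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, starting from $0$.

**Assumption 1.** Each $f_i$ is $L$-smooth and $f(0)-\inf f\le F_0$. Stochastic gradients are unbiased, sampled independently, and have variance at most $\sigma^2$. For all $x$,
$$\tfrac1n\textstyle\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2 .$$

The last condition follows from the assumption of KLSJ that stochastic gradients have second moment at most $G^2$. Throughout, $\sigma\le G$ and the target accuracy satisfies $\epsilon\le\min\{G,LF_0/G\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

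**Communication.** The mixing matrix $W$ is symmetric and doubly stochastic, with spectral gap $\rho>0$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme nonzero eigenvalues of $\Lambda=I-W$, and put $\chi=\lambda_{\max}/\lambda_{\min}\le2/\rho$. All our examples have $\chi\asymp1/\rho$.

**Compression.** A *compression operator* is a random map with $\mathbb E\|Q(v)-v\|^2\le(1-\delta)\|v\|^2$ for some $\delta>0$. It is *homogeneous* if $Q(sv)$ has the law of $sQ(v)$ for all $s>0$. All four schemes tested by KLSJ are homogeneous.

**Definition 3.1 (Damped scheme).** Let $U$ satisfy $\mathbb EU(v)=v$ and $\mathbb E\|U(v)-v\|^2\le\omega\|v\|^2$, and let $0<\theta\le1/(1+\omega)$. Split the coordinates into $\tau$ blocks. At iteration $t$, the map $Q_t$ applies $\theta U$, with fresh randomness, to block $t\bmod\tau$ and returns zero elsewhere.

For $\tau=1$ this is a compression operator with $\delta=\theta$, and KLSJ use $\theta=1/(1+\omega)$. The case $\tau>1$ is a periodic extension of their definition.

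**Algorithm.** The rows of $X^t,Y^t,g^t\in\mathbb R^{n\times d}$ are the local models $x_i^t$, their public copies, and the stochastic gradients at $x_i^t$. From $X^0=Y^0=0$, Choco-SGD with stepsizes $\eta,\gamma>0$ iterates
$$V^t=X^t-Y^t,\quad q^t=Q_t(V^t),\quad Y^{t+1}=Y^t+q^t,\quad X^{t+1}=X^t-\gamma\Lambda Y^{t+1}-\eta g^t,\tag1$$
where $Q_t$ acts on each row. We write $\bar x^t$ for the average model.

**Definition 3.2.** The stepsizes *reach accuracy $\epsilon$ by time $T_0$* for the averaged model if
$$\tfrac1T\textstyle\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\le\epsilon^2$$
for every problem in the class and every $T\ge T_0$. For the local models, replace the summand by $\frac1n\sum_i\mathbb E\|\nabla f(x_i^t)\|^2$.

Thus the accuracy must be reached and kept, as in Theorem A.3 of KLSJ. Our lower bounds use this requirement.

## 4 Complexity of Choco-SGD on Smooth Non-Convex Problems

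For a damped scheme define
$$N(\theta)=\frac{\sigma^2}{n\epsilon^2}+\frac{\tau(\theta+\omega)\chi G}{\epsilon}+\frac\sigma\epsilon\sqrt{\frac\tau\theta}+\frac\tau\theta .$$

**Theorem 4.1.** For every $W$ and every damped scheme, the stepsizes
$$\gamma=\frac1{100\,\tau(\theta+\omega)\lambda_{\max}},\qquad\eta=\frac c{L\,N(\theta)}$$
reach accuracy $\epsilon$ by time $\mathcal O(N(\theta)LF_0/\epsilon^2)$, for both the averaged and the local models. Here $c>0$ is an absolute constant.

**Theorem 4.2.** Let $W$ be invariant under a transitive group of node permutations, and let $\chi$ and $G/\epsilon$ exceed an absolute constant. Let $U$ keep each coordinate independently with probability $1/(1+\omega)$ and multiply it by $1+\omega$, using the same mask on all nodes. If $(\eta,\gamma)$ reach accuracy $\epsilon$ for the averaged model by time $T_0$ in every dimension, then
$$T_0\gtrsim N(\theta)\,LF_0/\epsilon^2 .$$
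This holds even if the class is restricted to stochastic gradients of second moment at most $G^2$.

Balancing the terms of $N$ gives the best damping,
$$\theta=\min\Big\{\tfrac1{1+\omega},\ \max\Big\{\big(\tfrac{\sigma^2}{\tau\chi^2G^2}\big)^{1/3},\big(\tfrac{\epsilon}{\chi G}\big)^{1/2}\Big\}\Big\},$$
and
$$\min_\theta N(\theta)\asymp\frac{\sigma^2}{n\epsilon^2}+\frac{\tau\omega\chi G}\epsilon+\frac{(\tau^2\chi\sigma^2G)^{1/3}}\epsilon+\tau\sqrt{\frac{\chi G}\epsilon}.\tag2$$

For example, take $\sigma=G$, $\tau=1$ and $\omega\le\chi^{-2/3}$. Stochastic quantization achieves this with $\mathcal O(\log(d\chi))$ bits per coordinate. Suppressing $L,F_0,G$, the rate is then
$$\mathcal O\Big(\frac1{\sqrt{nT}}+\frac1{(\rho^{1/3}T)^{2/3}}+\frac1{(\rho^{1/2}T)^{4/5}}\Big).$$

To see the mechanism, take $Q(v)=\theta v$ and drop the gradients. Then (1) becomes
$$Y^{t+1}-Y^t=(1-\theta)(Y^t-Y^{t-1})-\gamma\theta\Lambda Y^t .$$
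The compression error acts as a heavy-ball momentum buffer.

A nonlinear operator might conceivably allow a large $\gamma$ and still remove noise quickly. The next theorem limits all homogeneous operators.

**Theorem 4.3.** Fix any $W$ and $d$. Let $Q$ be any homogeneous compression operator, with independent randomness across nodes and iterations. Let $m$ count the eigenvalues of $\Lambda$ below $\lambda_{\max}/2$, including zero, and let $\sigma\ge4\epsilon$. If $(\eta,\gamma)$ reach accuracy $\epsilon$ for the local models by time $T_0$ under Assumption 1, then
$$T_0\gtrsim\frac{LF_0}{\epsilon^2}\min\Big\{\frac{(\chi\sigma^2G)^{1/3}}\epsilon,\ \frac{\sigma^2}{\epsilon^2},\ \frac\sigma\epsilon\sqrt{\frac n{m\log(2n/\delta)}}\Big\}.$$

The second term is the complexity of a single worker, so it means there is no speedup.

Consider two equal cliques joined by a perfect matching, with uniform weights. Here $m=2$ and $\chi\asymp1/\rho\asymp n$. Let $\sigma=G$ and $\delta\ge\exp(-n^{1/3})$. Throughout the range $\chi^{1/3}\le\sigma/\epsilon\le n\chi^{1/3}$, Theorems 4.1 and 4.3 show that the best such operator needs
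$$\Theta\Big(\frac{LF_0\,\sigma}{\rho^{1/3}\epsilon^3}\Big)$$
iterations. This range ends exactly where linear speedup begins. The three theorems are proved in Appendices A–C.

## 5 Comparison to Baselines

The table lists the iterations needed for linear speedup when $\sigma\asymp G$ and a fraction $\delta$ of the coordinates is sent. Earlier bounds are as tabulated by Alghunaim and Yuan (2026) and Huang et al. (2024). They hold more generally: the first three allow any compression operator, and rows two to four need no heterogeneity bound. The entries with $\Theta$ refer to the setting of Theorem 4.2.

| Method | Iterations |
|---|---|
| Choco-SGD, bound of KLSJ | $\mathcal O(n^3\rho^{-8}\delta^{-4})$ |
| MoTEF | $\mathcal O(n^3\rho^{-10}\delta^{-4})$ |
| CED-EF (dominant term) | $\mathcal O(n^3\rho^{-4}\delta^{-4})$ |
| Exact diffusion, uncompressed | $\mathcal O(n^3\rho^{-2})$ |
| Choco-SGD, exact communication | $\Theta(n^3\rho^{-4})$ |
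| Choco-SGD, random coordinates, best damping, $\delta\le\frac12$ | $\Theta(n^3\rho^{-4}\delta^{-4})$ |
| **Choco-SGD, round-robin coordinates, best damping** | $\Theta(n^3\rho^{-4/3}\delta^{-8/3})$ |

**Random versus round-robin.** The last two rows correspond to $(\omega,\tau)=(1/\delta-1,1)$ and $(0,1/\delta)$. They use equal bandwidth but differ polynomially. For random sparsification, $\rho\delta$ is the exact dependence. For $\delta\gg\sqrt\rho$, the network terms of the round-robin scheme in (2) are smaller than that of exact communication.

**Consensus stepsize.** For random sparsification with $\theta=\delta$, the necessary condition (9) below reads $\gamma\lambda_{\max}\le2\delta/(2-\delta)$. On the 8-node ring with weights $1/3$, it caps $\gamma$ at $0.5,\ 0.079,\ 0.0075$ for $\delta=0.5,\ 0.1,\ 0.01$. The tuned values in Table 4 of KLSJ are $0.45,\ 0.075,\ 0.00625$. This is only a consistency check, since our model has shared masks and no gradient momentum.

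## 6 Conclusion

The contraction parameter $\delta$ does not determine the speed of Choco-SGD. With the best homogeneous operator, the worst-case network factor is $\rho^{1/3}$. Whether Theorem 4.3 holds without its third term, and how local momentum or stepsize schedules change the answer, remain open.

## A Convergence with Damped Compression

For a sequence of random matrices write $[Z]^2=\frac1{nT}\sum_{t<T}\mathbb E\|Z^t\|_F^2$. For an eigenvalue $\lambda$ of $\Lambda$ put
$$a=\gamma\lambda,\qquad\alpha=\tau a,\qquad b=\alpha\theta,\qquad\kappa=\theta/\tau .$$

### A.1 A Scalar Recursion

**Lemma A.1.** Let $0<\theta\le1$ and $0\le b\le\frac1{100}$. Define $h_0=0$, $h_1=1$ and
$$h_{k+1}=(2-\theta-b)h_k-(1-\theta)h_{k-1},\tag3$$
and put $\Delta_k=h_{k+1}-h_k$. Then
$$\|\Delta\|_1\le\frac{10}\theta,\qquad\|\Delta\|_2^2=\frac2{\theta(4-2\theta-b)}.$$
If $b>0$, all solutions of (3) decay geometrically, and
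$$\|h\|_1\le\frac1b+\frac4{\theta^2},\qquad\|h\|_2^2=\frac{2-\theta}{2b}\|\Delta\|_2^2 .$$

*Proof.* If $b=0$, then $\Delta_k=(1-\theta)^k$. Otherwise let $z_1,z_2$ be the characteristic roots, with $|z_2|\le|z_1|$. They satisfy $z_1z_2=1-\theta$ and $(1-z_1)(1-z_2)=b$, so $1-|z_2|\ge\theta/2$. Also
$$h_k=\textstyle\sum_{j<k}z_1^jz_2^{k-1-j},\qquad\Delta_k=z_2^k-(1-z_1)h_k .$$

Real roots lie in $[0,1)$. In this case $\|h\|_1=1/b$ and $\|\Delta\|_1\le4/\theta$.

Complex roots have equal modulus, so $\|h\|_1\le4/\theta^2$. Moreover $|h_k|\le|z_1|^k/|\operatorname{Im}z_1|$. From $1-\operatorname{Re}z_1=(\theta+b)/2$ we get $|1-z_1|=\sqrt b\le2|\operatorname{Im}z_1|+\theta$. Hence $\sqrt b\,\|h\|_1\le8/\theta$ and $\|\Delta\|_1\le10/\theta$.

The $\ell_2$ identities are the Yule–Walker formulas for a stable second-order recursion. ∎

Along one eigenvector and in one coordinate, (1) reads
$$y^{t+1}=y^t+q^t,\qquad v^{t+1}=v^t-q^t-ay^{t+1}+w^t .$$
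Here $w^t$ is the component of $-\eta g^t$. At the coordinate's *sending times*, $q^t=\theta v^t+\nu^t$ with compression noise $\nu^t$. At other times $q^t=0$. Let
$$|v|_*^2=\sum_t(v^t)^2+\tau\sum_{t\text{ sending}}(v^t)^2 .$$

**Lemma A.2.** Start this linear system from rest, with $b\le\frac1{100}$.

1. If $\nu=0$, then $|v|_*\lesssim\|w\|_2/\kappa$. A unit impulse in $w$ gives $|v|_*^2\lesssim1/\kappa$.
2. If $\nu=0$ and $a>0$, then $|v|_*\lesssim\kappa^{-1}(\kappa^{-1}+a^{-1})\|(w^t-w^{t-1})_t\|_2$, where $w^{-1}=0$. A unit step in $w$ gives $|v|_*^2\lesssim1/(a\kappa^2)$.
3. A unit impulse in $\nu$ gives the values $v_k=-(\Delta_k+\alpha h_{k+1})$ at the subsequent sending times $k=0,1,\dots$, and $|v|_*^2\lesssim\tau\sum_kv_k^2$.

*Proof.* After an impulse or a step, the values $v_k$ at the subsequent sending times obey (3). Computing $v_0$ and $v_1$ gives $v_k=\Delta_k$ for an impulse. For a step that starts $j\in[1,\tau]$ iterations before the first of these times, it gives $v_k=j\Delta_k+\tau h_k$. An impulse in $\nu$ acts as an impulse $-1$ plus a step $-a$ with $j=\tau$.

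Between sending times, $v^t$ interpolates linearly between $(1-\theta)v_k$ and $v_{k+1}$. Before the first one, $|v^t|\le|v_0|$. So $|v|_*^2\lesssim\tau\sum v_k^2$ in all three cases, and Lemma A.1 gives the claims on single impulses and steps.

A general input is a sum of impulses, and also a sum of steps. Group them by period, and apply Cauchy–Schwarz within periods and Young's inequality across periods. The two operator norms are at most of order $\tau\|\Delta\|_1\lesssim\kappa^{-1}$ and $\tau^2(\|\Delta\|_1+\|h\|_1)\lesssim\kappa^{-2}+(a\kappa)^{-1}$. ∎

### A.2 Proof of Theorem 4.1

The choice of $\gamma$ gives $b\le\frac1{100}$ and $\omega\alpha\le\frac1{100}$ for every eigenvalue. Let $a_0=\gamma\lambda_{\min}$ and $\mathcal G^2=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2$. Let $X_\perp^t$ have rows $x_i^t-\bar x^t$.

Gossip preserves the average and $\eta L\le1$, so smoothness gives
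$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\frac\eta2\mathbb E\|\nabla f(\bar x^t)\|^2+\frac{\eta L^2}{2n}\mathbb E\|X_\perp^t\|_F^2+\frac{\eta^2L\sigma^2}{2n}.$$
Therefore
$$\mathcal G^2\le\frac{2F_0}{\eta T}+L^2[X_\perp]^2+\frac{\eta L\sigma^2}n.\tag4$$

**Splitting the gradient.** Define $\tilde x^0=0$ and $\tilde x^{t+1}=\tilde x^t+\kappa(\bar x^t-\tilde x^t)$. Let $B^t$ have rows $x_i^t-\tilde x^t$. Write $g^t=H^t+D^t+\Xi^t$, where $\Xi^t$ is the gradient noise and $H^t$ has rows $\nabla f_i(\tilde x^t)-\nabla f(\tilde x^t)$. The rows of $H^t$ sum to zero, and
$$\|H^t\|_F\le\sqrt nG,\qquad\|H^{t+1}-H^t\|_F\le\kappa L\|B^t\|_F,\qquad[D]\le2L[B]+\mathcal G .$$

**Compression error.** Write $V=V'+V''$, the responses to $-\eta g$ and to the compression noise. Let $[V]_s^2$ be $\tau$ times $[V]^2$, with each coordinate counted only at its sending times. Both noises are martingale differences, so the second moments of their impulse responses add. Parts 1 and 2 of Lemma A.2 give
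$$[V']+[V']_s\lesssim\frac\eta\kappa[D]+\frac{\eta\sigma}{\sqrt\kappa}+\eta L\Big(\frac1\kappa+\frac1{a_0}\Big)[B]+\frac{\eta G}{\kappa\sqrt{a_0T}}.$$
The last two terms come from $H^t-H^0$ and from the step $H^0$.

The compression noise has conditional variance at most $\omega\theta^2$ times the squared norm of the block being sent. Since $\omega\theta\le1-\theta$, Lemma A.1 gives
$$\omega\theta^2\|\Delta\|_2^2\le0.51,\qquad\omega\theta^2\|\alpha h\|_2^2\le0.01 .$$
Part 3 now yields $[V'']_s\le0.9[V]_s$ and $[V'']\lesssim[V]_s$. Thus $[V]_s\le10[V']_s$ and $[V]\lesssim[V']+[V']_s$.

**Consensus error.** Substituting $Y=X-V$ in (1) gives
$$(I+\gamma\Lambda)X^{t+1}=X^t+\gamma\Lambda V^{t+1}-\eta g^t .$$
Along each eigenvector with $a>0$, the sequence $x^{t+1}$ is therefore an exponential moving average of $v^{t+1}+w^t/a$. Consequently, however large $\gamma$ is,
$$[X_\perp]\le[V]+\eta(2G+[D])/a_0 .$$
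The difference $\bar x^t-\tilde x^t$ contracts by $1-\kappa$ and is driven by the row average of $-\eta(D^t+\Xi^t)$. Hence $[B]\le[X_\perp]+\eta[D]/\kappa+\eta\sigma/\sqrt\kappa$.

**Combining the bounds.** With $N=N(\theta)$ we have
$$1/\kappa\le N,\qquad\sigma/\sqrt\kappa\le\epsilon N,\qquad\epsilon/a_0\le G/a_0\le100\epsilon N .$$
For $T\ge NLF_0/\epsilon^2\ge NG/\epsilon$, also $G^2/(a_0T)\le100\epsilon^2$. The preceding estimates give $L[B]\lesssim c\,(L[B]+\mathcal G+\epsilon)$.

For small $c$, it follows that $L[X_\perp]\le L[B]\le(\mathcal G+\epsilon)/10$. By (4), $\mathcal G\le\epsilon/4$ for all $T\ge200F_0/(\eta\epsilon^2)$. The root mean square gradient at the local models is at most $\mathcal G+L[X_\perp]\le\epsilon$. ∎

## B The Matching Lower Bound

Assume the hypotheses of Theorem 4.2. All our functions depend only on the block sent at multiples of $\tau$.

### B.1 Hard Problems

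For identical noiseless $f_i$, shared masks keep the nodes equal, so (1) is gradient descent. Take a function of one variable with slope $-2\epsilon$ up to $x=F_0/(4\epsilon)$, which then flattens with curvature $L$. It forces $T_0\ge F_0/(8\eta\epsilon^2)$. It therefore suffices to prove $\eta LN(\theta)\lesssim1$.

Also $\eta L<2\pi$. Otherwise choose $k$ with $2\epsilon k\in[L/2,L]$ and $2\epsilon k\eta\in2\pi\mathbb Z$. On $(2\epsilon/k)\sin(kx)$, every iterate then has gradient $2\epsilon$.

The remaining problems use a coordinate $z$ that turns large local models into a large gradient at the average. Fix a smooth nondecreasing $\psi$, equal to $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth compactly supported $\zeta$, equal to $1$ on $[-1,2]$. Put $A=100\epsilon$ and $r_0=C_0\epsilon/L$. For $r\ge r_0$ define
$$f(u,z)=Ar_0\Big[\varphi\Big(\frac{\|u\|}r\Big)+\zeta\Big(\frac z{r_0}\Big)\Big(\frac{z^2}{2r_0^2}-\frac z{r_0}\psi\Big(\frac{\|u\|}r\Big)\Big)\Big].$$

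- **Repelling problem.** Take $\varphi(s)=2e^{-s^2}$, no noise, an eigenvalue $\lambda>0$, and $0<G_0\le G/2$. By transitivity, the rows of the eigenprojector of $\lambda$ have equal norm. Place $M$ copies of this projector side by side and rescale to a matrix $\Pi$ with unit rows. Set $f_i=f-G_0\langle\Pi_i,u\rangle$.
- **Noisy problem.** Take $r=r_0$ and $\varphi(s)=C_1\sqrt{1+s^2}$, where $C_1$ ensures $\varphi'\ge1+\psi'$ on $[\frac12,\infty)$. Set $f_i=f$, with noise $\mathcal N(0,\sigma^2I/(4M))$ on $u\in\mathbb R^M$.

The function $f$ has gradient $\mathcal O(\epsilon)$, Hessian $\mathcal O(L/C_0)$ and initial gap $\mathcal O(C_0\epsilon^2/L)$. Choose $C_0$ large, and then $G/\epsilon$ large. Both problems then satisfy Assumption 1 and the second-moment bound.

Their limit as $M\to\infty$ is described by the scalar system
$$y^{t+1}=y^t+\theta_t(x^t-y^t),\qquad x^{t+1}=(1+e_t)x^t-ay^{t+1}+w^t,\tag5$$
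started at zero. At multiples of $\tau$, the $\theta_t\in[0,1]$ are independent with mean $\theta$ and variance $\omega\theta^2$. At other times they vanish.

For the repelling problem, $w^t=\eta G_0$ and we set $R_t^2=\mathbb E(x^t)^2$. For the noisy problem there is one system per eigenvector, $w^t$ is centered Gaussian with variance $\varsigma^2=\eta^2\sigma^2/4$, and $R_t^2$ is the average of $\mathbb E(x^t)^2$ over these $n$ systems.

The deterministic coefficients $e_t$ are defined recursively. With $s_t=R_t/r$, $\bar e=\eta Ar_0/r^2$ and $\hat z_0=0$, let
$$e_t=\bar e\,\frac{\hat z_t\psi'(s_t)-\varphi'(s_t)}{s_t},\qquad\hat z_{t+1}=\hat z_t+\frac{\eta A}{r_0}\big(\psi(s_t)-\hat z_t\big),$$
extended continuously at $s_t=0$. Since $\eta L<2\pi$ and $C_0$ is large, $\hat z_t\in[0,1]$ and $|e_t|\le\frac12$. Moreover $|e_t|\lesssim\bar e$ and $|e_t|R_t\lesssim\bar er$. In the repelling problem $e_t\ge0$ always, and $e_t\ge\bar e$ when $R_t<r$.

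**Lemma B.1.** In each of these problems, the times with $R_t\ge r$ have upper density at most $1/100$.

*Proof.* Form a reference process by replacing $-\eta\nabla_uf(u_i,z_i)$ with $e_tu_i$ and setting $z_i^t=r_0\hat z_t$. Its $u$-coordinates evolve independently by (5). In the repelling problem, each is a copy of $x^t$ times a column of $\Pi$. The law of large numbers and transitivity give $\|u_i^t\|\to R_t$ in probability for each $i$.

The reference process thus satisfies (1) up to errors that vanish in probability. One step of (1) is Lipschitz uniformly in $M$. So over any fixed horizon, the true and reference iterates differ by $o(1)$ in probability.

At the reference average, $\|\nabla f\|\ge A\hat z_t$. Indeed, if $\|\bar u\|\le r/2$, this is the $z$-derivative, and the repelling problem has $\bar u=0$. In the noisy problem with $\|\bar u\|>r/2$, the radial derivative is at least $A$.

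Gradients are bounded, so letting $M\to\infty$ gives $\frac1T\sum_{t<T}\hat z_t^2\le10^{-4}$ for every $T\ge T_0$. Finally, the time averages of $\hat z_t$ and $\psi(s_t)$ differ by $o(1)$, and $\psi(s_t)=1$ when $R_t\ge r$. ∎

### B.2 Proof of Theorem 4.2

Steps 1–3 use the repelling problem. Call period $k$, consisting of the times $k\tau\le t<(k+1)\tau$, *calm* if $R_t<r$ at more than half of them. Non-calm periods have upper density at most $1/50$.

Put $x^*=\eta G_0/a$, $x_k=x^{k\tau}-x^*$ and $y_k=y^{k\tau}-x^*$. Then $x_0=y_0=-x^*$ and
$$y_{k+1}=y_k+\theta_{k\tau}(x_k-y_k),\qquad x_{k+1}=x_k-\alpha y_{k+1}+\pi_k,$$
where $\pi_k=\sum e_tx^t$ over the period. Let $\mu=\tau\bar e$, and let $\mu_k=\sum e_t$ over the period. Then $0\le\mu_k\lesssim\mu$, and $\mu_k\ge\mu/2$ in calm periods.

Within a period, $x^t$ differs from an affine function of $t$ by $\mathcal O(\mu r)$ in $L^2$. If $\tau\ge2$, a calm period contains two times with $R_t<r$ that are at least $\tau/3$ apart. Hence, for all $\tau$,
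$$\|\pi_k\|_{L^2}\lesssim\mu r,\qquad\text{and}\qquad R_{k\tau}\lesssim(1+\mu)r\ \text{ in calm periods}.\tag6$$

When $\mu$ is below a small constant, summing (5) within the period gives the pathwise bounds
$$|x^t-x^{k\tau}|\lesssim\alpha|y_{k+1}|+\mu(|x_k|+x^*),\tag7$$
$$|\pi_k-\mu_kx_k|\lesssim\mu\big(x^*+\alpha|y_{k+1}|+\mu|x_k|\big).\tag8$$

There are infinitely many pairs of consecutive calm periods. By (6) and the recursion, $\mathbb E(x_k^2+y_k^2)$ is bounded at the second period of these pairs. So it cannot tend to infinity.

**Step 1: the consensus stepsize.** Take $\lambda=\lambda_{\max}$ and put $\vartheta=(1+\omega)\theta\le1$. We claim
$$\tau\gamma\lambda_{\max}\le\frac{4-2\vartheta}{2\omega+\vartheta}\le\frac4{\theta+\omega}.\tag9$$
Consider the quadratic forms
$$P=x(x+\alpha y)+\big(\tfrac\alpha\theta+\tfrac\alpha2\big)y^2,\qquad Z=y(x+\alpha y)-\tfrac12y^2 .$$
With $\pi_k=0$ and $v=x-y$, their expected increments over a period are, respectively,
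$$-2\alpha y^2+\alpha\theta\big(\omega+\tfrac\vartheta2\big)v^2,\qquad-\alpha y^2+\theta\big(1-\tfrac\vartheta2\big)v^2 .$$

If (9) fails, the increment of $\mathcal F=P-KZ$ is positive definite for $K$ slightly above $2$. Its initial value $\mathcal F_0$ is positive for such $K$, because at $K=2$ it equals $\alpha(\frac1\theta-\frac12)x^{*2}$.

Restoring $\pi_k$ and using (8),
$$\mathbb E\mathcal F_{k+1}-\mathbb E\mathcal F_k\ge(c'-C'\mu)\,\mathbb E(x_k^2+y_k^2)-C'\mu x^{*2},$$
where $c',C'>0$ do not depend on $r$. Take $r$ so large that $\mu$ is sufficiently small. By induction, $\mathbb E\mathcal F_k$ stays above $\mathcal F_0$ and grows geometrically, a contradiction.

**Step 2: heterogeneity.** Now take $\lambda=\lambda_{\min}$, so that $b\le4/\chi$ by (9). Take $r=r_0$ and $G_0=G/2$.

The response of $\mathbb Ex_k$ to an impulse in $\mathbb E\pi_k$ is $\Delta+\theta h$. By Lemma A.1 and (6),
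$$\limsup_k|\mathbb Ex_k|\lesssim\mu r_0(1/\theta+1/\alpha).$$
In calm periods, $|\mathbb Ex_k+x^*|\lesssim(1+\mu)r_0$. Here $x^*=\tau\eta G/(2\alpha)$ and $\mu r_0=100\tau\eta\epsilon$. For large $G/\epsilon$ the term $\mu r_0/\alpha$ is absorbed by $x^*$, leaving
$$\frac{\tau\eta G}\alpha\lesssim\frac\epsilon L+\frac{\tau\eta\epsilon}\theta.\tag{10}$$

**Step 3: negative curvature.** We claim that $\eta L\tau\lesssim\theta$. Let $\xi$ be a small absolute constant, and suppose $\tau\eta A/r_0\ge\theta/\xi$. Then (10) gives $\theta/\alpha\lesssim\epsilon/G$.

Keep $\lambda=\lambda_{\min}$, choose $r\ge r_0$ with $\mu=\theta/\xi$, and set $\phi=\sqrt b$. For large $\chi$ and $G/\epsilon$,
$$\theta=\xi\mu,\qquad\mu\le\xi\phi,\qquad\phi\le\xi .$$

Put $p_k=\alpha y_k/\phi$ and
$$\mathcal E=x^2+p^2+\Big(\phi-\frac\mu{2\phi}\Big)xp=(1+\mathcal O(\xi))(x^2+p^2).$$
This form is convex, and the next state is affine in $\theta_{k\tau}$. For a lower bound on its expectation we may therefore replace $\theta_{k\tau}$ by $\theta$. The update becomes
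$$p'=(1-\theta)p+\phi x,\qquad x'=x-\phi p'+\pi .$$

Without the terms $\theta p$ and $\pi$, this map preserves $x^2+p^2+\phi xp$ and changes $xp$ by $\phi(x^2-p'^2)$. Restoring them using (8),
$$\mathcal E'-\mathcal E\ge\Big(2\mu_k-\frac\mu2\Big)x^2+\frac\mu2p^2-\mathcal O(\xi\mu)\big(x^2+p^2+x^{*2}/\xi^2\big).$$

Initially $|p_0|=\phi x^*/\theta\ge x^*/\xi^2$. So, as long as $\mathbb E\mathcal E_k\ge\mathcal E_0$, a calm period multiplies $\mathbb E\mathcal E_k$ by at least $1+\mu/3$. Any other period multiplies it by at least $1-\mu$.

In a non-calm period, (7) also gives $r^2\lesssim\mathbb E\mathcal E_k+\mathbb E\mathcal E_{k+1}$, and hence $\mathbb E\mathcal E_{k+1}\gtrsim r^2$. Choosing $G_0$ small makes this larger than $\mathcal E_0$. Thus $\mathbb E\mathcal E_k\ge\mathcal E_0$ for all $k$. Calm periods have lower density at least $49/50$, so $\mathbb E\mathcal E_k\to\infty$, a contradiction.

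The claim, (10) and (9) together give
$$\eta L\Big(\frac\tau\theta+\frac{\tau(\theta+\omega)\chi G}\epsilon\Big)\lesssim1.\tag{11}$$

**Step 4: noise.** Let $\sigma>0$ and use the noisy problem, where $\bar e\asymp\eta L$. For $\lambda=0$, (5) gives $\liminf\mathbb E(x^t)^2\gtrsim\varsigma^2/\bar e$. Since $R_t<r_0$ infinitely often, $\varsigma^2/\bar e\lesssim nr_0^2$. This says $\eta L\sigma^2/(n\epsilon^2)\lesssim1$.

If $\theta>\frac12$, the third term of $N$ is covered by (11). Otherwise fix $\lambda>0$ and let $\Sigma_t$ be the second-moment matrix of $(x^t,y^t)$. It is nonsingular for $t>\tau$. We have
$$\Sigma_{t+1}=S+\operatorname{diag}(\varsigma^2,0),\qquad S\succeq J_t\Sigma_tJ_t^\top,$$
where the mean transition matrix $J_t$ has determinant $(1+e_t)(1-\mathbb E\theta_t)$. Since $S_{22}\ge\det S/S_{11}$,
$$\det\Sigma_{t+1}\ge(\det J_t)^2\det\Sigma_t\,\Big(1+\frac{\varsigma^2}{\mathbb E(x^{t+1})^2}\Big).$$

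The matrix $\Sigma_T$ is bounded along the infinitely many $T$ with $R_{T-1},R_T<r_0$. Take logarithms, and average over time up to such $T$ and over the $n-1$ nonzero eigenvalues. Convexity, Lemma B.1 and (11) give
$$\log\big(1+\varsigma^2/(2r_0^2)\big)\lesssim\bar e+\theta/\tau\lesssim\theta/\tau .$$
As $R_t\ge\varsigma$ for $t\ge1$, we have $\varsigma\le r_0$. Therefore $\eta L\frac\sigma\epsilon\sqrt{\tau/\theta}\lesssim1$. All four terms of $\eta LN(\theta)$ are now bounded. ∎

## C The Lower Bound for All Homogeneous Operators

Assume the hypotheses of Theorem 4.3. In this section $[Z]$ denotes the limit superior as $T\to\infty$, and $r=\epsilon/L$.

First take noiseless $f_i=\frac\ell2\|x-x^\circ\|^2$ with initial gap $F_0$ and $\ell=\min\{L,1/(2\eta T_0)\}$. The average follows gradient descent for any $Q$, so the error at $T_0$ is at least $\ell F_0/2$. Since $LF_0\ge4\epsilon^2$, this forces
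$$T_0\ge F_0/(4\eta\epsilon^2).\tag{12}$$

To bound $\eta$, take $f_i(x)=\frac L2\|x\|^2+\langle H_i,x\rangle$ with noise $\mathcal N(0,\sigma^2I/d)$. Let $\mathsf P$ be the Markov kernel of $(X,Y)$ for $H=0$. For general $H$, put
$$X^*=-\eta(\eta LI+\gamma\Lambda)^{-1}H .$$
The operator sees only $X-Y$. Hence $(X^t-X^*,Y^t-X^*)$ is again a $\mathsf P$-chain.

If the rows of $H$ sum to zero and $\|H\|_F\le\sqrt nG$, the guarantee gives $[X]\le r$. Fresh noise alone gives $[X]\ge\eta\sigma$. Hence $\eta\sigma\le r$ and $\eta L\le\frac14$.

From $V^{t+1}=V^t-q^t+X^{t+1}-X^t$, every $\mathsf P$-chain with bounded initial state satisfies
$$[q]\le2[V]\le8[X]/\delta.\tag{13}$$

### C.1 Heterogeneity Requires a Large Consensus Stepsize

**Lemma C.1.** $\gamma\lambda_{\min}\ge\eta LG/(4\epsilon)$.

*Proof.* We first find $K$ such that, for every bounded set of states $S$, the laws $\mathsf P^K(S,\cdot)$ dominate a common nonzero measure.

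The compression inequality gives $\mathbb E\langle Q(v),v\rangle\ge\frac\delta2\|v\|^2$ and $\mathbb E\|Q(v)\|\le2\|v\|$. Thus $\mathbb E\langle Q(v),v_0\rangle>0$ for unit vectors with $\|v-v_0\|<\delta/4$. Let $\mathbf a$ be the output of $Q$ on a uniformly random unit vector. Its support meets every open half-space bounded by a hyperplane through $0$. By compactness, the support contains points $\mathbf a_1^\circ,\dots,\mathbf a_J^\circ$ that positively span $\mathbb R^d$, uniformly under small perturbations.

By homogeneity, $Q$ maps a standard Gaussian vector to $s\mathbf a$, where $s$ is independent of $\mathbf a$ and has a positive continuous density on $(0,\infty)$. Consider a sum of $J$ independent copies, restricted to $\mathbf a_j$ near $\mathbf a_j^\circ$ and $s_j\in[1,C]$. For any given ball and large enough $C$, each point of the ball equals $\sum s_j\mathbf a_j$ for some $s\in[2,C-1]^J$. So the restricted sum dominates a multiple of Lebesgue measure on that ball.

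In the chain, each $V^t$ with $t\ge1$ is conditionally Gaussian with a fixed nonsingular covariance. Its mean is bounded on bounded histories. Also, $q^0$ is uniformly bounded with probability at least $\frac12$. On bounded histories, the law of $V^1,\dots,V^{J+1}$ and the messages thus dominates a multiple of the law obtained from independent standard Gaussian $V^t$. Since $Y^{J+1}=Y^1+\sum_{t=1}^Jq^t$, the law of $(V^{J+1},Y^{J+1})$ dominates a fixed multiple of Lebesgue measure on the unit ball. Take $K=J+1$.

Now let the columns of $H$ lie in the eigenspace of $\lambda_{\min}$, with $\|H\|_F=\sqrt nG$. Couple its shifted chain with the chain for $H=0$, using a maximal coupling every $K$ steps.

By (13), both chains have bounded time-averaged second moments. By Fatou's lemma, almost surely the pair visits some bounded set infinitely often at multiples of $K$. By the conditional Borel–Cantelli lemma, the chains meet almost surely. Their total variation distance therefore tends to zero.

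Cauchy–Schwarz then shows that the distance between their means tends to zero in time average. Both unshifted processes have $[X]\le r$, so
$$\frac{\eta G}{\eta L+\gamma\lambda_{\min}}=\frac{\|X^*\|_F}{\sqrt n}\le2r .$$
The claim follows from $G\ge4\epsilon$. ∎

### C.2 Proof of Theorem 4.3

A large $\gamma$ forces most components of the messages to be small. We show that small messages cannot remove the entropy that the noise injects.

Draw $H$ uniformly from a small cube in $\mathbb R^{n\times d}$, and let $(X^t,Y^t)$ now denote the shifted chain. If the cube is small enough, all these problems satisfy Assumption 1 and $[X]\le2r$. Since $Y^1=-X^*$, the pair $(X^1,Y^1)$ has finite differential entropy $\mathsf h$.

Write one step as
$$Y'=Y+q,\qquad Z=X+\Xi_1,\qquad X'=(1-\eta L)(Z+\Xi_2)-\gamma\Lambda Y' .$$
Here $\Xi_1,\Xi_2$ have independent $\mathcal N(0,\varsigma^2/d)$ entries, where now $\varsigma^2=\eta^2\sigma^2/(2(1-\eta L)^2)\le r^2$.

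**Entropy removed by compression.** Given the randomness of $Q$, the map
$$(V,Y,\Xi_1)\mapsto(V,\ Y+q,\ V-q+\Xi_1)$$
is a measure-preserving shear. Its last component is $Z-Y'$, and the first minus the last is $q-\Xi_1$. Conditioning reduces entropy, so subadditivity gives
$$\mathsf h(X,Y)+\mathsf h(\Xi_1)\le\mathsf h(V,Y',Z-Y')\le\mathsf h(Z,Y')+\mathsf h(q-\Xi_1).$$
Let $q_j\in\mathbb R^d$ be the component of $q$ along the $j$-th eigenvector of $\Lambda$. Gaussians maximize entropy, so
$$\mathsf h(Z,Y')\ge\mathsf h(X,Y)-\frac d2\sum_j\log\Big(1+\frac{\mathbb E\|q_j\|^2}{\varsigma^2}\Big).$$

**Entropy added by noise.** In terms of mutual information,
$$\mathsf h(Z+\Xi_2,Y')-\mathsf h(Z,Y')=I(\Xi_2;Z+\Xi_2,Y')\ge\frac{nd}2\log\Big(1+\frac{n\varsigma^2}{\mathbb E\|Z\|_F^2}\Big).$$
The inequality follows by estimating $\Xi_2$ with the best scalar multiple of $Z+\Xi_2$ and bounding the entropy of the error by that of a Gaussian. Finally,
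$$\mathsf h(X',Y')=\mathsf h(Z+\Xi_2,Y')+nd\log(1-\eta L).$$
These inequalities and the finite second moments show inductively that all the entropies are finite.

**The balance.** By (13), the state at time $T$ has second moment $\mathcal O(T)$, so its entropy is at most $\mathcal O(\log T)$. Sum the last three displays over time, divide by $ndT/2$, apply Jensen's inequality, and let $T\to\infty$.

Put $\beta=\varsigma^2/r^2\le1$. The noise contributes at least $\log(1+\beta/5)\gtrsim\beta$.

For the loss, note that $\gamma\Lambda Y^{t+1}$ equals $(1-\eta L)X^t-X^{t+1}$ plus noise. Taking differences gives $[\gamma\Lambda q]\lesssim r$. Use this bound and $\log(1+x)\le x$ for the eigenvalues that are at least $\lambda_{\max}/2$. Use (13) for the other $m$. We obtain
$$\beta\lesssim\frac1{(\gamma\lambda_{\max})^2\beta}+\eta L+\frac mn\log\Big(1+\frac{Cn}{\delta^2\beta}\Big).$$

Recall that $\beta\asymp(\eta L\sigma/\epsilon)^2$. One of the three terms on the right is $\gtrsim\beta$.

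- If it is the first, Lemma C.1 gives $\beta\lesssim1/(\gamma\lambda_{\max})\lesssim\epsilon/(\eta L\chi G)$. Hence $1/(\eta L)\gtrsim(\chi\sigma^2G)^{1/3}/\epsilon$.
- If it is the second, $1/(\eta L)\gtrsim\sigma^2/\epsilon^2$.
- If it is the third, then $\beta\lesssim\frac mn\log(2n/\delta)$. This is immediate for $\beta\le1/n$, and otherwise the logarithm is $\mathcal O(\log(2n/\delta))$. Hence $1/(\eta L)\gtrsim\frac\sigma\epsilon\sqrt{n/(m\log(2n/\delta))}$.

Substituting into (12) proves the theorem. ∎
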